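# Error Tails and Consistency of Bayes Factors as Model Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger, Ghosh and Mukhopadhyay (2003) proved that, in a one-way layout with many groups and normal errors of known variance, every normal scale mixture prior with full support gives a consistent Bayes factor. We ask how far this extends within a regular class of symmetric error densities containing the normal, logistic and Student laws. The likelihood is correctly specified, there is no intercept, and the group means are bounded.

With known error scale, the theorem holds for log-concave densities and for densities with two inflection points. With unknown scale and the prior $d\sigma/\sigma$, it holds for some number $r\ge2$ of replicates if and only if the errors are sub-Gaussian. Otherwise, for every $r\ge 2$ and every mean square effect size, there is an alternative under which all these priors select the null model. For Student errors with $\nu$ degrees of freedom and unknown scale, effects of a common large size are missed if they occur in a fraction of the groups below $1/\{r(\nu+1)\}$, and are detected if the fraction is above this value. Effects of unequal sizes can be missed even when all of them are arbitrarily large.

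## 1 Introduction

Berger, Ghosh and Mukhopadhyay (2003), hereafter BGM, answered the counterexample of Stone (1979) by showing that Bayes factors can be consistent where BIC is not. Their Theorem 3.1 applies to arbitrary fixed group means, although the prior treats the means as a normal sample. Their Theorem 3.2 shows that a prior excluding small variances misses weak signals. Together the results suggest that full support for the prior variance is an adequate safeguard. We show that, once the error scale is unknown, this safeguard depends on the errors having Gaussian tails.

Consider the model
$$y_{ij}=\mu_i+\sigma\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r, \tag{1}$$
where $r$ is fixed, $p\to\infty$, and the $\epsilon_{ij}$ are independent with a known density $f$. We compare $M_1:\mu=0$ with $M_2:\mu\in\mathbb R^p$. Under $M_2$ the prior is
$$\mu_i\mid\sigma,t\ \overset{iid}{\sim}\ N(0,\sigma^2/t),\qquad t\sim g, \tag{2}$$
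for a probability density $g$ on $(0,\infty)$. The $Gamma(\frac12,\frac12)$ density gives the multivariate Cauchy prior of Zellner and Siow (1980).

The scale $\sigma$ is either known, or unknown with prior $d\sigma/\sigma$ under both models. In the second case we always assume $r\ge2$. By scale invariance, the true $\sigma$ is taken to be one.

We call the Bayes factor $BF_{21}$ *consistent* if it tends to zero almost surely under $M_1$, and tends to infinity almost surely for every bounded sequence $\mu$ with
$$\tau^2=\liminf_{p\to\infty}\frac1p\sum_{i=1}^p\mu_i^2>0. \tag{3}$$
BGM proved consistency, without needing boundedness, for normal $f$, known $\sigma$, and any $g$ with full support.

Later work has found inconsistency regions for intrinsic priors, $g$-priors and related procedures. See Maruyama (2009), Moreno, Girón and Casella (2010), Wang and Maruyama (2016), Lockhart (2019), Peña and Berger (2020), and Moreno, Serrano-Pérez and Torres-Ruiz (2025). In those results the errors are normal and the inconsistency belongs to particular choices of prior scale. Chakrabarti and Ghosh (2006) extend the BGM approximation to exponential families. The failure found here is of a different kind: it occurs for all $g$ at once, and at every value of $\tau^2$. We know of no earlier result of this kind.

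Section 2 reduces consistency to a maximization in two variables. Section 3 gives the results for general error densities, and Section 4 gives sharper results for Student errors. Section 5 is a discussion, and the proofs are in Section 6.

## 2 The Limiting Marginal Likelihood

Write $f=e^{-V}$ and
$$u(y)=yV'(y),\qquad S(y)=\frac{f''(y)}{f(y)}=V'(y)^2-V''(y).$$
Throughout, $f$ is assumed to be *regular*, meaning that

1. $V$ is even and twice continuously differentiable;
2. $V''(y)$ has a finite limit $v_\infty$ as $y\to\infty$;
3. $u$ is strictly increasing on $[0,\infty)$.

The third condition says that the scale family has a monotone likelihood ratio in $|y|$. Since $V(y)/y^2\to v_\infty/2$, a regular density is sub-Gaussian exactly when $v_\infty>0$. The logistic, hyperbolic secant and Student densities are regular with $v_\infty=0$.

Put $\lambda=\log\sigma$ and $s=1/t$, and let $s=0$ represent $M_1$. For $x\in\mathbb R^r$ and $\theta\sim N(0,s)$, define
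$$h_s(x)=E\prod_{j=1}^r f(x_j-\theta).$$
The log marginal density of one group is $\ell(\lambda,s;y)=\log h_s(e^{-\lambda}y)-r\lambda$. If $\bar\ell_p$ denotes its average over the $p$ groups, then
$$BF_{21}=\frac{\iint e^{p\bar\ell_p(\lambda,1/t)}\,d\lambda\,g(t)\,dt}{\int e^{p\bar\ell_p(\lambda,0)}\,d\lambda}. \tag{4}$$
When $\sigma$ is known, $\lambda$ is held at zero, both here and in all maximizations.

Let $Q_\mu(\lambda,s)$ be the expectation of $\ell$ for a group with mean $\mu$. Then $Q_\mu=Q_{-\mu}$. Put $Q_H=\int Q_\mu\,H(d\mu)$, and let $H_p$ be the empirical distribution of $|\mu_1|,\dots,|\mu_p|$.

We say that a sequence $\mu$ is *missed* if there is a $c>0$ such that, almost surely for all large $p$,
$$BF_{21}\le 2\int_0^\infty e^{-cp\min(1,1/t)}g(t)\,dt\qquad\text{simultaneously for all }g. \tag{5}$$
For each fixed $g$ the bound tends to zero. For the multivariate Cauchy prior it is $O(e^{-c'\sqrt p})$ for some $c'>0$.

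**Lemma 2.1** *Let $\mu$ be bounded.*

*(a) Suppose that $g$ has full support and that $\sup_{\lambda,s}Q_H(\lambda,s)>\sup_\lambda Q_H(\lambda,0)$ for every weak limit point $H$ of $H_p$. Then $\liminf p^{-1}\log BF_{21}>0$ almost surely.*

*(b) Suppose that $\sigma$ is unknown, that $H_p\to H$, and that $\partial_sQ_H<0$ at every maximizer of $Q_H$. Then $\mu$ is missed. Moreover, almost surely for all large $p$, every maximizer of $\bar\ell_p$ has $s=0$. Among distributions on a given compact interval, those satisfying this hypothesis form a weakly open set.*

This is an argument in the tradition of Wald (1949) and Berk (1966). The work lies in locating the global maximizers of $Q_H$.

At $s=0$, with $x=e^{-\lambda}(\mu+\epsilon)$ and $\epsilon\sim f$, the derivatives are
$$\partial_\lambda Q_\mu(\lambda,0)=r\{Eu(x)-1\}, \tag{6}$$
$$\partial_s Q_\mu(\lambda,0)=\frac r2\left\{ES(x)+(r-1)\big(EV'(x)\big)^2\right\}. \tag{7}$$
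Expression (7) is the mean of the familiar score for heterogeneity (Neyman and Scott, 1966; Chesher, 1984; Liang, 1987).

These formulas indicate what to expect. For a large mean $\mu$, the size of (6) is governed by $\mu V'(\mu)$ and that of (7) by $V'(\mu)^2$. The two are comparable only when $V'$ grows linearly. With heavier tails, a few large means mainly inflate the fitted $\sigma$. The remaining groups then look underdispersed, which counts against $M_2$.

## 3 Consistency and Inconsistency with Non-normal Errors

Under $M_1$, the Bayes factor tends to zero almost surely for every regular $f$ and every $g$ (Section 6.2). Only its behavior under $M_2$ is in question. With known scale, the BGM theorem extends to all the densities named above.

**Theorem 3.1** *Let $\sigma$ be known and $f$ regular. Suppose either that $f$ is log-concave, or that for some $a>0$ we have $f''<0$ on $(0,a)$ and $f''>0$ on $(a,\infty)$. Then the Bayes factor is consistent for every $r\ge1$ and every $g$ with full support.*

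The proof is in Section 6.3. For unknown scale, say that $\mu$ is of *type* $(\eta,M)$ if every $|\mu_i|$ is $0$ or $M$ and the proportion of nonzero terms tends to $\eta$. The signs are arbitrary, and $\tau^2=\eta M^2$.

**Theorem 3.2** *Let $\sigma$ be unknown and $f$ regular.*

*(a) If $f$ is sub-Gaussian, there is an $r_0$, depending only on $f$, such that the Bayes factor is consistent for every $r\ge r_0$ and every $g$ with full support. For normal errors one may take $r_0=2$.*

*(b) If $f$ is not sub-Gaussian, then for every $r\ge2$ there are $M_0,c_0>0$ such that every sequence of type $(\eta,M)$ with*
$$M\ge M_0,\qquad 0<\eta\le c_0/V(M)$$
*is missed. In particular, every $\tau^2\in(0,\infty)$ is attained by a bounded sequence that is missed.*

The last assertion follows by taking $\eta=\tau^2/M^2$ with $M$ large, because $V(M)=o(M^2)$. The rest is proved in Section 6.4.

Thus logistic or Student errors alone do not cause inconsistency, and neither does an unknown scale alone. Together they do, and no fixed number of replicates removes it. By the openness in Lemma 2.1, the failure does not require any mean to be exactly zero.

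## 4 Student Errors and Large Effects

For Student errors the fraction $\eta$ need not decrease as $M$ grows, and its critical value can be found exactly.

**Theorem 4.1** *Let $f$ be the Student density with $\nu>0$ degrees of freedom, let $\sigma$ be unknown, and let $r\ge2$. Fix $\eta\in(0,1]$ and put*
$$\eta_*=\frac1{r(\nu+1)}.$$
*For all sufficiently large $M$, the following hold for every sequence of type $(\eta,M)$.*

*(a) If $\eta<\eta_*$, the sequence is missed.*

*(b) If $\eta>\eta_*$, then $BF_{21}\to\infty$ almost surely for every $g$ with full support.*

With two replicates, $\eta_*$ is $1/4$ for Cauchy errors and $1/10$ for four degrees of freedom. The inconsistency region in Theorem 3.2 of BGM consists of weak signals. Here the failure persists however large the effects are made.

When the effects have different sizes, there is no limit on the fraction that can be missed.

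**Theorem 4.2** *Let $f$ be any Student density, let $\sigma$ be unknown, and let $r\ge2$. For every $M$ there is a periodic sequence $\mu$ that is missed and has $|\mu_i|\ge M$ for all $i$.*

In this example the replicates within a group differ by amounts of order one, while every group mean is at least $M$ from zero. Nevertheless, every prior (2) ends by giving overwhelming support to $\mu=0$. Both theorems are proved in Section 6.5.

## 5 Discussion

The missed alternatives are easy to detect by other means. Let $F$ be the error distribution function. The expected proportion of groups with $y_{i1}y_{i2}>0$ is
$$\frac12+\frac1{2p}\sum_{i=1}^p\{2F(\mu_i)-1\}^2.$$
A sign test is therefore consistent against every bounded sequence satisfying (3). The difficulty comes from pairing normal effects with heavier-tailed errors. Mixing over a common variance does not overcome the mismatch in shape.

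One ingredient is known from Bayesian robustness. A heavy-tailed likelihood discounts observations that conflict with a lighter-tailed prior (Dawid, 1973; O'Hagan, 1979). Under polynomial tails, a discounted observation still influences the scale (Andrade and O'Hagan, 2006; Desgagné, 2015). That residual influence is the linear term in the limit $Q^*$ of Section 6.5. Our results show that, accumulated over many groups, it reverses the choice of model.

Estimating the prior variance does not help. A natural analogue of the GBIC of BGM is
$$p\max_{\lambda,s}\bar\ell_p(\lambda,s)-p\max_\lambda\bar\ell_p(\lambda,0)-\tfrac12\log p.$$
By Lemma 2.1(b), this eventually equals $-\frac12\log p$ for each missed sequence constructed here.

Like the reduced model of BGM, model (1) has no intercept, and we make no claim about an unknown one. Our positive results cover bounded means only. We have not determined the least $r_0$ in Theorem 3.2, or the behavior at $\eta=\eta_*$.

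## 6 Proofs

The positive constants $c$ and $C$ may change from line to line. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Two standard facts about symmetric unimodal densities are used. Their convolutions are symmetric and unimodal. Also, $E\phi(\mu+\epsilon)\ge E\phi(\epsilon)$ whenever $\phi$ is even and nondecreasing on $[0,\infty)$ (Anderson, 1955).

### 6.1 Bounds on the Marginal Likelihood

Put $K=\sup|V''|$ and $L=\lim_{y\to\infty}u(y)$. Then $0<V'(y)\le Ky$ for $y>0$. Integrability of $f$ forces $L>1$, so $f(y)\le C|y|^{-1-\kappa}$ for some $\kappa\in(0,1]$.

If $L=\infty$, all moments of $f$ are finite. If $L<\infty$, then $V'$ and $V''$ vanish at infinity and $V(y)\le C+L\log^+|y|$. In both cases, integration by parts gives $Eu(\epsilon)=1$ and $ES(\epsilon)=0$.

**Local bounds.** Let $x=e^{-\lambda}y$. Write $\langle\cdot\rangle$ for expectation over $\theta$ under the law proportional to $\prod_jf(x_j-\theta)\,N(0,s)(d\theta)$, and set
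$$T=\sum_jV'(x_j-\theta),\qquad U=\sum_ju(x_j-\theta).$$
The heat equation and direct differentiation give, for $s\ge0$,
$$\partial_s\ell=\tfrac12\Big\langle T^2-\sum_jV''(x_j-\theta)\Big\rangle,\qquad \partial_\lambda\ell=\langle U+\theta T\rangle-r. \tag{8}$$
Both are continuous functions of $(s,x)$.

By Jensen's inequality,
$$\exp\Big\{-\sum_jV(x_j)-rKs/2\Big\}\le h_s(x)\le f(0)^r.$$
For $s>0$ we also have $\langle e^{\theta^2/(4s)}\rangle\le\sqrt2f(0)^r/h_s(x)$. A second application of Jensen's inequality gives, for bounded $s$,
$$\langle\theta^2\rangle\le C\Big(1+\sum_j|V(x_j)|\Big). \tag{9}$$
The derivatives (8) are therefore $O(1+|x|^2)$.

If $L<\infty$, then $V$ is Lipschitz. For bounded $s$, the law defining $\langle\cdot\rangle$ then has density at most $Ce^{C|\theta|}$ with respect to $N(0,s)$, so $\langle\theta^2\rangle\le C$. In this case the derivatives (8) are bounded, and
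$$\partial_s\ell\to0,\qquad\partial_\lambda\ell\to r(L-1)\qquad\text{as }\min_j|x_j|\to\infty, \tag{10}$$
uniformly for bounded $s$.

In either case, on compact sets of $(\lambda,s,\mu)$, the function $\ell$ and its first derivatives are dominated by a square integrable function of the errors. Hence $Q_\mu$ and its first derivatives are jointly continuous, and (6) and (7) follow from (8).

**A global bound.** Let $r\ge2$ and $\sigma=e^\lambda$, and write $f_\sigma(y)=f(y/\sigma)/\sigma$. Define
$$d=\min_{j\ne k}|y_j-y_k|,\qquad D=\max_{j,k}|y_j-y_k|,\qquad y_*=\min_j|y_j|,$$
$$b=\log\max(1,\sigma,\sigma\sqrt s).$$
The symbol $w$ denotes a quantity of the form
$$C\{1+\log^+(1/d)+\log^+(1/y_*)+\log(1+D)\}.$$
Its second moment is bounded uniformly in $\mu\in\mathbb R$. Indeed, the $y_j$ and their differences have bounded densities, and $E\log^2(1+|\epsilon|)<\infty$.

We have $e^\ell=\int\prod_jf_\sigma(y_j-\xi)\,N(0,\sigma^2s)(d\xi)$. At most one $y_j$ lies at distance less than $d/2$ from $\xi$. Since $f_\sigma(d/2)\le C\min(\sigma^{-1},\sigma^\kappa d^{-1-\kappa})$, it follows that
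$$\prod_jf_\sigma(y_j-\xi)\le e^{w-(r-1)\lambda^+-\kappa\lambda^-}\sum_jf_\sigma(y_j-\xi). \tag{11}$$
The density $f_\sigma*N(0,\sigma^2s)$ is at most $C/\max(\sigma,\sigma\sqrt s)$. By unimodality, its value at $y_j$ is also at most $1/(2|y_j|)$. Integrating (11) gives
$$\ell(\lambda,s;y)\le w-(r-1)\lambda^+-\kappa\lambda^--b\le w-c(|\lambda|+\log^+s). \tag{12}$$
The last step uses $b\ge0$ and $b\ge\frac12\log^+s-\lambda^-$.

**Proof of Lemma 2.1.** Almost surely, $\bar\ell_p-Q_{H_p}$ and its derivative in $s$ tend to zero uniformly on compact sets. To see this, apply Kolmogorov's strong law at the points of a finite net. The error between net points is bounded by an average of moduli of continuity, taken uniformly over the bounded range of $\mu$. These moduli are identically distributed, and their means tend to zero with the mesh by domination.

Along any subsequence on which $H_p\to H$, we thus have $\bar\ell_p\to Q_H$ and $\partial_s\bar\ell_p\to\partial_sQ_H$ locally uniformly. For unknown $\sigma$, (12) and the strong law also give $\bar\ell_p\le C-c(|\lambda|+\log^+s)$ for all large $p$. Given $A$, we can therefore choose a compact set of $(\lambda,s)$ whose complement contributes at most $e^{-Ap}$ to $\int e^{p\bar\ell_p(\lambda,s)}d\lambda$, uniformly in $s$.

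It follows that $p^{-1}$ times the logarithm of the denominator in (4) tends to $\sup_\lambda Q_H(\lambda,0)$. If $g$ has full support, the corresponding lower limit for the numerator is at least $\sup Q_H$. Both statements hold also for known $\sigma$, where (12) is not needed. Every subsequence of $H_p$ has a convergent subsequence, so (a) follows.

In (b), the maximizers form a nonempty compact set. They all have $s=0$, since otherwise decreasing $s$ would increase $Q_H$. Choose a bounded open set $\Lambda$ and $s_1,c>0$ such that $\partial_sQ_H\le-2c$ on $\Lambda\times[0,s_1)$ and $Q_H\le\max Q_H-3c$ outside that set.

For large $p$ we have $\bar\ell_p(\lambda,s)\le\bar\ell_p(\lambda,0)-cs$ inside the set, and $\bar\ell_p\le\max Q_H-2c$ outside. This proves the assertion about the maximizers of $\bar\ell_p$. Together with the tail bound, it gives for every $s$
$$\int e^{p\bar\ell_p(\lambda,s)}d\lambda\le(e^{-cps}+e^{-cp})\int e^{p\bar\ell_p(\lambda,0)}d\lambda,$$
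which implies (5).

Finally, suppose that $H^{(k)}\to H$ on a compact interval and that each $Q_{H^{(k)}}$ has a maximizer with nonnegative derivative in $s$. By (12) these points have a limit point. It maximizes $Q_H$ and has $\partial_sQ_H\ge0$. This proves openness. □

### 6.2 Consistency under $M_1$

For known $\sigma$, $BF_{21}$ is the likelihood ratio of the two marginal laws of the first $p$ groups. For unknown $\sigma$, the substitution $a=|y_{11}|/\sigma$ in (4) shows that it is the likelihood ratio for the variables $y_{ij}/|y_{11}|$, $i\le p$. In either case the martingale convergence theorem gives $BF_{21}\to0$ under $M_1$, provided the two laws of the infinite sequence are singular.

For known $\sigma$, the limiting frequency of $|y_{i1}|\le1$ is strictly smaller for every $s>0$ than for $s=0$. For unknown $\sigma$, the limiting frequency of the scale invariant event $y_{i1}y_{i2}>0$ is
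$$\tfrac12+\tfrac12E\{2F(\theta)-1\}^2\ge\tfrac12+c\min(s,1),\qquad\theta\sim N(0,s), \tag{13}$$
whereas it is $\frac12$ under $M_1$. The laws are singular in both cases. □

### 6.3 Known Scale

**Proof of Theorem 3.1.** Under (3) and boundedness, no limit point of $H_p$ is $\delta_0$. By (7) and Lemma 2.1(a), it suffices to prove that $\psi(\mu)=ES(\mu+\epsilon)>0$ for $\mu>0$.

*Case I: $f$ is log-concave.* Integration by parts gives $EV''(\mu+\epsilon)=E\{V'(\mu+\epsilon)V'(\epsilon)\}$. Hence
$$2\psi(\mu)=E\{V'(\mu+\epsilon)-V'(\epsilon)\}^2+\big[E\{V'(\mu+\epsilon)^2\}-E\{V'(\epsilon)^2\}\big].$$
The first term is positive, and the second is nonnegative by Anderson's inequality.

*Case II: $f$ has two inflection points.* The odd function $q=-f'$ increases on $[-a,a]$ and decreases to zero on $[a,\infty)$. For $0<z<q(a)$, let $y_1<a<y_2$ be the two solutions of $q=z$. Put
$$R(y)=\frac{f(y-\mu)+f(y+\mu)}{f(y)}.$$
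Substituting $z=q(y)$ on each side of $a$ gives
$$\psi(\mu)=\int_0^\infty f''R\,dy=\int_0^{q(a)}\{R(y_2)-R(y_1)\}\,dz.$$
We show that the integrand is nonnegative, and positive for small $z$.

Fix $z$, and let $k=y_2-y_1$ and $I(x)=f(x)-f(x+k)=\int_x^{x+k}q$. The function $I$ attains its maximum $I_0>0$ at $y_1$ and decreases on $[y_1,\infty)$. Put
$$\alpha=I(y_1-\mu)/I_0\le1,\qquad\beta=I(y_1+\mu)/I_0\le1.$$
Direct calculation gives
$$R(y_2)-R(y_1)=\frac{I_0}{f(y_2)}\{R(y_1)-\alpha-\beta\}=\frac{I_0}{f(y_1)}\{R(y_2)-\alpha-\beta\}.$$
It is therefore enough to bound $\alpha+\beta$ by either $R(y_1)$ or $R(y_2)$. The following four ranges cover all $\mu>0$.

(i) Suppose $\mu\le k$, which holds for all small $z$. The identity
$$f(y)\{R(y)-2\}=\int_0^\mu\{q(y-x)-q(y+x)\}\,dx$$
gives directly $R(y_1)<2<R(y_2)$.

(ii) Suppose $k<\mu<(y_1+y_2)/2$. Then $\alpha\ge0$ and $\mu<2y_1$, so $q$ increases on $[y_1-\mu,y_1]$. Consequently $f(y_1-\mu)-f(y_1)\ge\alpha I_0\mu/k$. Since $q\le z\le I_0/k$ beyond $y_2$, we also have $f(y_1)-f(y_1+\mu)\le I_0\mu/k$. With $x=I_0\mu/\{kf(y_1)\}$, these bounds give
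$$R(y_1)\ge1+\alpha x+(1-x)^+\ge1+\alpha\ge\alpha+\beta.$$

(iii) Suppose $(y_1+y_2)/2\le\mu\le y_1+y_2$. Then $\alpha\le0$ and $|y_2-\mu|\le y_2$. Hence $R(y_2)\ge1\ge\alpha+\beta$.

(iv) Suppose $\mu>y_1+y_2$. Then $\alpha I_0=-I(\mu-y_2)$ and $y_1<\mu-y_2<\mu+y_1$. Monotonicity of $I$ gives $\alpha+\beta\le0$. □

### 6.4 Unknown Scale

**Proof of Theorem 3.2(a).** The constants in this proof depend only on $f$. Let $H\ne\delta_0$ have compact support. Let $\lambda_*$ maximize $Q_H(\cdot,0)$, and put $a=e^{-\lambda_*}$ and $X=a\mu$, where $\mu\sim H$. Define
$$A(a,x)=Eu(x+a\epsilon)-1,\qquad\Sigma(a,x)=ES(x+a\epsilon),\qquad m(a,x)=EV'(x+a\epsilon).$$

By (6), $EA(a,X)=0$. The quantity $Eu(a(\mu+\epsilon))$ is strictly increasing in $a$, and is at least one at $a=1$ by Anderson's inequality. Thus $a\le1$. By (7) and Lemma 2.1(a), it suffices to show that
$$Em(a,X)^2>0\qquad\text{and}\qquad E\Sigma(a,X)\ge-C\,Em(a,X)^2.$$

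The function $m$ is continuous on $[0,1]\times\mathbb R$ and odd in $x$. For $a,x>0$,
$$m(a,x)=\int_0^\infty V'(y)\{f_a(y-x)-f_a(y+x)\}\,dy>0.$$
This proves the first inequality. Moreover $m(0,x)=V'(x)$ and $m(a,x)\ge V'(x)-KE|\epsilon|$. Since $v_\infty>0$, the ratio $m(a,x)/x$ is bounded away from zero on $[0,1]\times[x_0,\infty)$ for each $x_0>0$.

The function $A(\cdot,0)$ is strictly increasing and vanishes at one. Differentiating the density $f_a$ shows that its derivative there is $\operatorname{Var}u(\epsilon)>0$. Similarly, $\Sigma(\cdot,0)$ is bounded, vanishes at one, and is differentiable there. Hence
$$A(a,0)\le-c(1-a),\qquad\Sigma(a,0)\ge-C(1-a)\qquad(0\le a\le1).$$

*Case I: $a\ge\frac12$.* Uniformly in this range,
$$A(a,x)\le A(a,0)+Cx^2,\qquad\Sigma(a,x)\ge\Sigma(a,0)-Cx^2,\qquad m(a,x)^2\ge cx^2.$$
For $|x|\le1$, the first two bounds follow from evenness in $x$ and two differentiations of $f_a(y-x)$ under the integral. For $|x|\ge1$, they follow from $u(y)\le Ky^2$ and $S\ge-K$. The third follows from the preceding bound on $m/x$, together with continuity of $\partial_xm$ and
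$$\partial_xm(a,0)=a^{-1}E\{V'(a\epsilon)V'(\epsilon)\}>0.$$
Now $EA(a,X)=0$ gives $1-a\le C\,EX^2$. Therefore $E\Sigma(a,X)\ge-C\,EX^2\ge-C'Em(a,X)^2$.

*Case II: $a<\frac12$.* By uniform continuity, there is an $x_0>0$ such that $A(a,x)\le-c$ for all $a\le\frac12$ and $|x|\le x_0$. For $|x|\ge x_0$ we have $A(a,x)+c\le Cx^2\le C'm(a,x)^2$. Thus $EA(a,X)=0$ forces $Em(a,X)^2\ge c/C'$. Since $\Sigma\ge-K$, the required inequality follows.

For standard normal errors $S=u-1$. Then $E\Sigma(a,X)=0$, and $r=2$ suffices. □

**Proof of Theorem 3.2(b).** Let $H=(1-\eta)\delta_0+\eta\delta_M$. We compare each point $(\lambda,s)$ with the null point $(\lambda+\alpha s,0)$, for a small fixed $\alpha>0$.

*Part I: groups with mean zero.* The difference $Q_0(0,0)-Q_0(\lambda,s)$ is a Kullback–Leibler divergence. By (13) and Pinsker's inequality it is at least $c\min(s,1)^2$. It is also positive when $s=0$ and $\lambda\neq0$. Thus the origin is the unique maximizer of $Q_0$. By (6) and (7), both first derivatives vanish there.

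Each first derivative of $Q_0$ has the form $\int\zeta(s,x)\prod_je^\lambda f(e^\lambda x_j)\,dx$, with $\zeta$ given by (8). The local bounds allow a further differentiation in $\lambda$, which introduces the factor $\sum_j\{1-u(e^\lambda x_j)\}$. Hence $\partial_\lambda^2Q_0$ and $\partial_\lambda\partial_sQ_0$ exist and are continuous. At the origin the cross terms in $T^2$ contribute nothing, by symmetry, and
$$\partial_\lambda\partial_sQ_0(0,0)=-\frac r2\int f''u=\frac r2\int f'u'<0.$$

Choose $\rho\in(0,1)$ such that $-C\le\partial_\lambda\partial_sQ_0\le-c$ and $|\partial^2_\lambda Q_0|\le C$ on $\mathcal N'=[-2\rho,2\rho]\times[0,\rho]$. Integration gives, on $\mathcal N'$,
$$Q_0(\lambda,s)-Q_0(\lambda,0)\le-cs^2-c\lambda^+s+C\lambda^-s,\qquad|\partial_\lambda Q_0(\lambda,0)|\le C|\lambda|.$$

Let $\mathcal N=[-\rho,\rho]\times[0,\rho]$, and fix $0<\alpha<\min\{1,c/(2C)\}$. If $(\lambda,s)\in\mathcal N$, $s>0$ and $\lambda+\alpha s\ge0$, then $\lambda^-\le\alpha s$, and so
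$$Q_0(\lambda,s)-Q_0(\lambda+\alpha s,0)\le-(c-2C\alpha)\,s\,(s+\lambda^+)<0. \tag{14}$$
The same derivative bounds give
$$(\partial_s-\alpha\partial_\lambda)Q_0(\lambda,0)\le-(c-C\alpha)\lambda<0\qquad(0<\lambda\le\rho). \tag{15}$$

*Part II: groups with mean $M$.* We claim that, for all large $M$,
$$\partial_\lambda Q_M>0\quad\text{and}\quad\partial_sQ_M\le\alpha\,\partial_\lambda Q_M\qquad\text{on }\mathcal N'. \tag{16}$$
If $L<\infty$, this follows from (10) by bounded convergence.

Suppose $L=\infty$. For $s>0$, integration by parts in $\theta$ gives $\langle\theta T\rangle=\langle\theta^2\rangle/s-1\ge-1$. The lower bound is trivial at $s=0$. Since $V'(y)/y\to0$, we have $rV'(y)^2\le\alpha u(y)+C$ for all $y$, and hence $T^2\le\alpha U+C$. By (8),
$$\partial_\lambda Q_M\ge E\langle U\rangle-r-1,\qquad\partial_sQ_M\le\frac\alpha2E\langle U\rangle+C.$$
From (9) and $V(y)=o(y^2)$, we get $E\langle\theta^2\rangle=o(M^2)$ uniformly on $\mathcal N'$. Thus $|x_1-\theta|\to\infty$ in probability under $E\langle\cdot\rangle$, and $E\langle U\rangle\to\infty$ uniformly. This proves (16).

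*Part III: the global maximum.* By Part I and (12), $Q_0\le Q_0(0,0)-c$ outside $\mathcal N$. For large $M$, nonnegativity of Kullback–Leibler divergence gives everywhere
$$Q_M(\lambda,s)-Q_M(0,0)\le rE\{V(M+\epsilon)-V(\epsilon)\}\le CV(M).$$
The last step uses $EV(M+\epsilon)\le V(M)+C$. This follows from Taylor's theorem if $L=\infty$, and from $V(M+\epsilon)\le V(M)+L\log(1+|\epsilon|)$ if $L<\infty$. Consequently, for a small enough $c_0$ and $\eta\le c_0/V(M)$, every maximizer $(\lambda,s)$ of $Q_H$ lies in $\mathcal N$.

At such a point $Q_M(\lambda,s)\ge Q_M(0,0)$, because the origin maximizes $Q_0$. By (16),
$$Q_M(0,0)\le Q_M(\lambda,s)\le Q_M(\lambda+\alpha s,0),$$
and therefore $\lambda+\alpha s\ge0$. If $s>0$, then (14) shows that $Q_H$ is strictly larger at $(\lambda+\alpha s,0)$, a contradiction.

Thus $s=0$, $\lambda\ge0$ and $\partial_\lambda Q_H(\lambda,0)=0$. The last equation excludes $\lambda=0$, where the derivative is $\eta\,\partial_\lambda Q_M>0$. By (15) and (16),
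$$\partial_sQ_H(\lambda,0)=(\partial_s-\alpha\partial_\lambda)Q_H(\lambda,0)<0.$$
Lemma 2.1(b) completes the proof. □

### 6.5 Student Errors

Here $L=\nu+1$, $V(y)=L\log^+|y|+O(1)$ and $V''(0)>0$. With $b$ as in Section 6.1, put
$$\Delta=b-\lambda^+\in[0,b],\qquad z=y_*e^{-b}.$$

**Lemma 6.1** *There is a $C$, depending only on $r$ and $\nu$, such that for all $\mu,\lambda,s$,*
$$Q_\mu(\lambda,s)-Q_\mu(b,0)\le C+\Delta\left\{r-1-(rL-1)\,P_\mu(z^2\ge1+32rL\Delta)\right\}. \tag{17}$$

*Proof.* Since $|y_j|e^{-b}\le z+D$, we have $\ell(b,0;y)\ge-rb-rL\log^+z-w$. For $z\le1$, (12) then gives
$$\ell(\lambda,s;y)-\ell(b,0;y)\le w+(r-1)\Delta.$$

For $z\ge1$, split the integral over $\xi$ at $|\xi|=y_*/2$. On the inner part, each factor is at most
$$f_\sigma(y_*/2)\le C\sigma^{L-1}y_*^{-L}\le Ce^{-b-(L-1)\Delta}z^{-L}.$$
The outer part is absent if $s=0$. Otherwise the normal density there is at most $Ce^{-b-z^2/16}$, because its variance is at most $e^{2b}$. By (11), $\int\prod_jf_\sigma(y_j-\xi)\,d\xi\le e^{w-(r-1)\lambda^+}$. Using $z^{rL}e^{-z^2/32}\le C$, we obtain
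$$e^{\ell(\lambda,s;y)}\le e^{w-rb}z^{-rL}\left\{e^{-r(L-1)\Delta}+e^{(r-1)\Delta-z^2/32}\right\}.$$

Thus $\ell(\lambda,s;y)-\ell(b,0;y)$ is always at most $w+(r-1)\Delta$. When $z^2\ge1+32rL\Delta$, it is at most $w-r(L-1)\Delta$. Taking expectations gives (17). □

**Proof of Theorem 4.1.** Let $H=(1-\eta)\delta_0+\eta\delta_M$.

*Case I: $\eta rL<1$.* By (6), $Q_M(b,0)-Q_M(0,0)\le r(L-1)b$. With (17), this gives $Q_M(\lambda,s)-Q_M(0,0)\le C+(rL-1)b$. Applying (12) to $Q_0$, we obtain
$$Q_H(\lambda,s)-Q_H(0,0)\le C-(1-\eta)\kappa|\lambda|-(1-\eta rL)\,b.$$
The maximizers therefore lie in a compact set that does not depend on $M$.

By (10), as $M\to\infty$ the function $Q_H-\eta Q_M(0,0)$ converges locally uniformly, with its first derivatives, to
$$Q^*(\lambda,s)=(1-\eta)Q_0(\lambda,s)+\eta r\nu\lambda.$$
Limit points of maximizers maximize $Q^*$. By Lemma 2.1(b), it suffices to prove that $\partial_sQ^*<0$ at every maximizer of $Q^*$.

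Such a maximizer has $\lambda>0$. Indeed, $Q^*(\lambda,s)\le Q^*(0,0)$ for $\lambda\le0$, while $\partial_\lambda Q^*(0,0)>0$.

For $\sigma=e^\lambda>1$, the ratio $R=f/f_\sigma$ is strictly decreasing in $|y|$, since $(\log R)'=\{u(y/\sigma)-u(y)\}/y$. Decomposing $R$ into indicators of centered intervals shows that
$$k(\xi)=\int f_\sigma(y-\xi)R(y)\,dy<k(0)=1\qquad(\xi\ne0).$$
For $s>0$, Jensen's inequality gives
$$Q_0(\lambda,s)-Q_0(\lambda,0)\le\log\int k(\xi)^r\,N(0,\sigma^2s)(d\xi)<0.$$
So the maximizer has $s=0$. There, (7) gives
$$\partial_sQ_0(\lambda,0)=\frac{r\sigma^2}2\int f_\sigma''R=-\frac{r\sigma^2}2\int f_\sigma'R'<0.$$

*Case II: $\eta rL>1$.* Take $\lambda=0$ and $s=M^2$, and restrict $\xi$ to within distance one of the group mean. This gives
$$Q_H(0,M^2)\ge-\log M-C.$$

For the null model, note that $E\log|\mu+\epsilon|\ge\log^+|\mu|-C$. This follows from boundedness of $f$ and the inequality $1+|\mu+\epsilon|\ge(1+|\mu|)/(1+|\epsilon|)$. Hence, for $M\ge1$ and every $\lambda$,
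$$Q_H(\lambda,0)\le C-r\{\lambda+(1-\eta)L\lambda^-+\eta L(\log M-\lambda)^+\}\le C-r\min(1,\eta L)\log M.$$
Since $r\min(1,\eta L)>1$, Lemma 2.1(a) applies for all large $M$. □

**Proof of Theorem 4.2.** Let $H$ be uniform on the $n$ levels $\exp(\omega^k)$, $k=1,\dots,n$, and let $\mu$ cycle through them. We show that, for a sufficiently large fixed $n$, the hypothesis of Lemma 2.1(b) holds for all large $\omega$. Taking also $e^\omega\ge M$ then proves the theorem.

Define
$$\gamma(x)=r\{L(1-x)-1\},\qquad\beta(x)=r-1-(rL-1)(1-x),\qquad x_0=1-1/L.$$
Then $\beta(x)+\gamma(x)=-x$ and $\gamma(x_0)=0$. Assume $n\ge2rL/x_0$.

By (6), the function $G(\lambda)=Q_H(\lambda,0)$ is concave. For each $k=1,\dots,n$, bounded convergence gives
$$G'(2\omega^k)\to\gamma(k/n),\qquad G'(\omega^{k+3/4})\to\gamma(k/n)\qquad(\omega\to\infty). \tag{18}$$

Take any maximizers $(\lambda,s)$ of $Q_H$ along a sequence $\omega\to\infty$. Choose $j\in\{1,\dots,n\}$ such that
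$$b\ge\omega^{j-1/2}\ \text{ if }j>1,\qquad b\le\omega^{j+1/2}\ \text{ if }j<n.$$
Passing to a subsequence, we may suppose that $j$ is fixed. Put $x=j/n$. For the levels $k>j$, the probability in (17) tends to one. Hence
$$0\le Q_H(\lambda,s)-\max G\le G(b)-\max G+C+\Delta\{\beta(x)+o(1)\}, \tag{19}$$
where $C$ does not depend on $n$.

*Part I: $x\le x_0+1/n$.* Suppose not. Then $j>1$ and $\gamma(x-1/n)<0$. The tangent to $G$ at $2\omega^{j-1}$ gives
$$G(b)-\max G\le b\{\gamma(x-1/n)+o(1)\}.$$
Also $\gamma(x-1/n)+\beta(x)=-x+rL/n<0$. Since $0\le\Delta\le b$ and $b\to\infty$, the right side of (19) tends to $-\infty$. This is a contradiction.

*Part II: $x\ge x_0$, and $s$ is bounded.* By Part I, $\beta(x)\le-x_0/2$. For large $\omega$, (19) therefore gives
$$\Delta\le3C/x_0,\qquad G(b)\ge\max G-C.$$
If $x<x_0$, then $j<n$ and $\gamma(x)>0$. Concavity and (18) would give $G(\omega^{j+3/4})-G(b)\to\infty$, contradicting the second bound.

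Thus $x\ge x_0$, so $j\ge2$ and $\lambda=b-\Delta\to\infty$. For $\lambda>0$ we have $\Delta=\frac12\log^+s$. Hence $s\le s_1$, where $s_1$ does not depend on $n$.

*Part III: the derivative is negative.* Since $h_s(0)=E\{f(\theta)^r\}$, the derivative $\partial_s\log h_s(0)$ is negative for $s>0$. At $s=0$ it equals $-rV''(0)/2<0$. By continuity it is at most $-c$ on $[0,s_1]$, with $c$ independent of $n$.

For a level $k<j$, the rescaled observations $e^{-\lambda}y$ tend to zero, so the corresponding $\partial_sQ_\mu$ is at most $-c+o(1)$. For a level $k>j$ they tend to infinity, and $\partial_sQ_\mu\to0$ by (10). For level $j$, (8) bounds $\partial_sQ_\mu$ by a constant $C'$ depending only on $r$ and $\nu$. Therefore
$$\partial_sQ_H(\lambda,s)\le-c\,(x_0-1/n)+C'/n+o(1).$$

Fix $n$ so large that the constant on the right is negative. Then no sequence of maximizers with $\omega\to\infty$ can have $\partial_sQ_H\ge0$ throughout, and Lemma 2.1(b) applies for all large $\omega$. □
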